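# The Price of Nonce Order in Transaction Packaging for High-throughput Blockchains

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Qi and Chen (2023) solve a packaging game in which a Poisson($\lambda$) number of mutually unobservable blocks each carry $k$ transactions. Their transactions may execute in any order, and their equilibrium maximizes the expected fees of executed transactions. We determine how much of this efficiency survives when each trader's transactions must execute in nonce order. We keep their single round, give the blocks timestamps, and let the ledger skip any transaction that arrives out of order.

Suppose that each fee goes to the executing block. On one long account with equal fees, the best schedule executes $(1+o(1))k\lambda/\ln\lambda$ transactions in expectation. The unique equilibrium executes $k\sqrt\lambda\pm k$, and no strategy that ignores the clock exceeds $k\sqrt\lambda$. Among mempools whose fees do not increase along an account, this example is worst up to a constant: the price of anarchy is $\Theta(\sqrt\lambda/\ln\lambda)$ for every $k$, with leading constant 1 for $k=1$. A lower bound of the same order holds when duplicated transactions pay no miner. In contrast, for $k=1$ and such mempools, splitting each fee equally among its copies gives a price of anarchy of at most 6.

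## 1 Introduction

This paper asks how far the efficiency of strategic transaction packaging extends. Lu, Qi and Chen (2023), henceforth LQC, study miners who cannot see the blocks produced within one network latency. On average there are $\lambda$ such blocks, each of capacity $k$. LQC compute a symmetric equilibrium and propose it as a mining protocol. When transactions are independent, no protocol executes more fees in expectation (Proposition 3.1).

On an account-based ledger, transactions are not independent. Each carries a *nonce*, and nonce $j$ can execute only after nonce $j-1$ of the same account. A miner who cannot see recent blocks must guess which nonce is due. Two effects follow.

- **Coordination through time.** Miners can sweep through a long account, devoting about $\ln\lambda$ consecutive blocks to each group of $k$ nonces. This executes about $k\lambda/\ln\lambda$ transactions and needs only a clock.
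- **Premature advancement.** If only the executing block is paid, a miner turns to the next group as soon as it is equally likely to be due. Every group then remains a possible stopping point, and later miners must revisit all of them. Advancing by $n$ groups in expectation takes about $n^2$ blocks.

We quantify both effects in one round of timestamped blocks, where out-of-order transactions are skipped. Table 1 shows the results for a single long account.

| Packaging | Block size | Expected transactions executed |
|---|---|---|
| Any strategy that ignores the clock, as in LQC | any $k$ | at most $k\sqrt\lambda$ |
| The unique equilibrium, equal fees | any $k$ | $k\sqrt\lambda\pm k$ |
| The unique equilibrium, best choice of fees | $k=1$ | $(1+o(1))\sqrt{(\lambda\ln\lambda)/2}$ |
| The best schedule | any $k$ | $(1+o(1))k\lambda/\ln\lambda$ |

*Table 1. In the two equilibrium rows, the executing block receives the fee.*

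Our main theorem also shows that the equal-fee account is essentially the worst case. Among mempools whose fees do not increase along an account, no equilibrium is less efficient by more than a factor $\sqrt{2k/(k+1)}+o(1)$.

Nonce order also separates reward rules that are often used as substitutes for one another. LQC describe a ledger that pays the earliest block, and model it by paying a block only for transactions that no other block carries. We show that both rules can lose a factor of order $\sqrt\lambda/\ln\lambda$. Equal splitting loses at most a factor of 6 when $k=1$ and fees do not increase along an account.

### 1.1 Literature Review

Our work belongs first to the literature on transaction selection games, which begins with Lewenberg, Sompolinsky and Zohar (2015). Chen, Chen and Fang (2022) model payment to the first block by equal splitting. Müller and Reiffers-Masson (2026), Saraf et al. (2026), and Milionis and Babel (2026) compare rules for rewarding duplicates. The closest work is LQC. To our knowledge, none of these analyses lets the execution of one transaction depend on another.

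A second strand bounds equilibrium welfare. Collet and Korman (2018) show that exclusive rewards lead selfish explorers to the best symmetric coverage. Proposition 3.1 is an analogue of their result and of the optimality of greedy search (Stone, 1975), and we claim no novelty for it. Garimidi, Heimbach and Roughgarden (2025) obtain a $1-1/e$ guarantee for concurrent proposers who pool fees. Öz et al. (2026) obtain a price of anarchy of 2 for builders choosing regions, using the submodularity argument of Vetta (2002). Nonce order makes transactions complements, so that argument does not apply here.

A third strand concerns execution under uncertainty. Amores-Sesar et al. (2026) show that adversarial transactions can waste capacity when proposers do not know the ledger state. Our loss arises from honest transactions and miners' incentives. Lin and Rajaraman (2007) schedule jobs with precedence constraints on unreliable machines. The idea of repeating each step logarithmically often, which our sweep uses, appears there.

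Section 2 sets up the game and Section 3 proves the main theorem. Section 4 considers other reward rules and gas prices, with proofs in the appendices. Section 5 lists open questions.

## 2 Framework

We retain the static public mempool, unit-size transactions and continuum of miners of LQC. We add nonces and make the order of blocks explicit.

### 2.1 The Model

**Definition 2.1.**

- An **account** is a finite list of transactions with nonces $0,1,2,\dots$.
- The **mempool** $M$ is a nonempty finite disjoint union of accounts.
- The **gas price** $v(x)>0$ is the fee that transaction $x$ pays if executed. We write $v(S)=\sum_{x\in S}v(x)$. A mempool is **monotone** if $v$ is non-increasing along every account.
- A **block** is a subset of $M$ with at most $k$ elements.
- The **chain** $C_m$ is the mempool with one account of $m$ transactions, each of price 1.

Within a fixed account, we identify transactions with their nonces.

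**Assumption 2.1 (Network latency).** Blocks are mined at the points of a rate-one Poisson process on $[0,\lambda]$. Miners know the time but observe none of these blocks.

**Assumption 2.2 (Nonce order).** Blocks are processed in time order, and each block is processed in nonce order. A transaction executes if it is the first unexecuted transaction of its account. Otherwise that copy is skipped, and a later copy may still execute.

**Date 0: selection.** Every miner chooses, for each time $t$, a distribution over blocks to use if she mines at $t$.

**Date 1: generation and execution.** Each Poisson point is assigned to an independent uniformly random miner, and the resulting blocks are processed. For a given account, $X_t$ denotes the number of its transactions executed by the blocks up to time $t$. This is also the nonce that is due.

### 2.2 Strategy Space

The outcome depends only on the population average of the miners' choices. We call this average a **schedule**. It is a measurable family $\sigma=(\sigma_t)_{t\in[0,\lambda]}$ of distributions over blocks. The marginal probability and the expected number of copies of $x$ are

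$$p_t(x)=\sum_{B\ni x}\sigma_t(B),\qquad P(x)=\int_0^\lambda p_t(x)\,dt .$$

Thus $\sum_xP(x)\le k\lambda$. A schedule is **clock-free** if $\sigma_t$ does not depend on $t$. Every strategy profile in LQC, symmetric or not, is clock-free.

### 2.3 Utility

We consider three ways to distribute the fee of an executed transaction.

- **Earliest-block rule.** The block that executes it receives the fee.
- **Exclusive rule.** If exactly one block carries it, that block receives the fee. Otherwise no miner does. This is the formal utility of LQC.
- **Equal-split rule.** All blocks that carry it share the fee equally.

Given that a miner mines at time $t$, the other blocks keep their original Poisson law. Her utility $u_t(B)$ is therefore the expected payment to an extra block $B$ inserted at time $t$. We write $u_t(x)$ for $u_t(\{x\})$, and put $w(t)=\max_Bu_t(B)$.

Let $W(t)$ be the expected total fee of the transactions executed by time $t$. The **welfare** is $W=W(\lambda)$, and $\mathrm{OPT}$ is its supremum over all schedules. The benchmark thus faces the same unobservability as the miners.

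Throughout, $\ell=\ln\lambda$. Asymptotics are as $\lambda\to\infty$, uniformly in $k$ and $M$.

## 3 Model Solution

This section uses the earliest-block rule.

**Definition 3.1 (Equilibrium).** A schedule is an equilibrium if, for almost every $t$, every block in the support of $\sigma_t$ has utility $w(t)$. We identify schedules that agree at almost all times. The price of anarchy $\mathrm{PoA}(k,\lambda)$ is the supremum of $\mathrm{OPT}/W$ over monotone mempools and their equilibria.

**Theorem 3.1 (Main theorem).** *Let $k\ge1$, $\lambda\ge9$ and $m\ge k\lambda$. On the chain $C_m$:*

1. *every clock-free schedule has $W\le k\sqrt\lambda$;*
2. *$\mathrm{OPT}=(1+o(1))\,k\lambda/\ln\lambda$;*
3. *the earliest-block rule has a unique equilibrium, and it satisfies $|W-k\sqrt\lambda|\le k$.*

*Moreover, over monotone mempools under this rule,*

$$(1-o(1))\frac{\sqrt\lambda}{\ln\lambda}\;\le\;\mathrm{PoA}(k,\lambda)\;\le\;(1+o(1))\sqrt{\frac{2k}{k+1}}\;\frac{\sqrt\lambda}{\ln\lambda}.$$

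The proof has three stages. Section 3.1 proves parts 1 and 2, which do not involve incentives. Section 3.2 solves the game for $k=1$ and reduces general $k$ on the chain to that case. Section 3.3 proves the upper bound by averaging deviations over windows of consecutive nonces.

We use several elementary facts. The law of the ledger state obeys a forward equation with bounded rates, so $u_t(B)$ and $w(t)$ are Lipschitz in $t$. At almost every $t$, the derivative $w'(t)$ equals that of each $u_t(B)$ attaining the maximum. We have $w(t)>0$, because with positive probability no block has yet appeared. In equilibrium, $W'(t)=w(t)$ almost everywhere.

We first check that timestamps alone cause no loss.

**Proposition 3.1 (No nonces).** *Suppose that every account has one transaction and $|M|\ge k$. Then every equilibrium has $W=\mathrm{OPT}$, and so does the strategy of LQC.*

*Proof.* Here $W=\sum_xv(x)(1-e^{-P(x)})$, with $0\le P(x)\le\lambda$ and $\sum_xP(x)\le k\lambda$. By concavity, a schedule with full blocks is optimal if there is a threshold $\theta>0$ such that

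$$v(x)e^{-P(x)}<\theta\Rightarrow P(x)=0,\qquad v(x)e^{-P(x)}>\theta\Rightarrow P(x)=\lambda .$$

With $P=\lambda p$, this is the condition of LQC's Lemma 3.2, which their strategy satisfies.

In our game $u_t(x)=v(x)\exp(-\int_0^tp_s(x)\,ds)$, and equilibrium blocks consist of $k$ transactions of highest utility. While $u_t(y)>u_t(x)$ we have $p_t(y)\ge p_t(x)$, so the ratio $u_t(y)/u_t(x)$ does not increase. A strict inequality at time $\lambda$ therefore held at all earlier times. The condition follows with $\theta$ equal to the $k$-th largest value of $u_\lambda$. $\square$

### 3.1 Limits of Coordination

**Lemma 3.1 (Clock-free schedules).** *Under a clock-free schedule, every account has $\mathbb EX_\lambda\le k\sqrt\lambda$.*

*Proof.* Let $q_x$ be the probability that $x$ executes, and let $T_x=\int_0^\lambda\Pr[x-k<X_t\le x]\,dt$. A block executes $x$ only if it contains $x$ and finds the state in $(x-k,x]$. Hence $q_x\le p(x)T_x$. Since $\sum_xp(x)\le k$ and $\sum_xT_x\le k\lambda$, Cauchy–Schwarz gives

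$$\sum_xq_x\le\sum_x\sqrt{q_x}\le\sum_x\sqrt{p(x)T_x}\le k\sqrt\lambda.\qquad\square$$

**Lemma 3.2 (Arbitrary schedules).** *Under any schedule, any fixed set of at most $2\ell^5$ accounts executes at most $(1+o(1))k\lambda/\ell$ transactions in expectation.*

*Proof.* Put $a=\ell-8\ln\ell$, which is positive for large $\lambda$. Call $x$ *light* if $P(x)\le a$. At most $k\lambda/a=(1+o(1))k\lambda/\ell$ transactions are not light.

Let $S$ be a set of $n$ light transactions, and put

$$Z=\sum_{x\in S}e^{P(x)}\,\mathbf 1[x\text{ is in no block}].$$

Then $\mathbb EZ=n$. Let $P(x,y)$ be the expected number of blocks containing both $x$ and $y$. For light $x$, we have $P(x,y)\le a$ and $\sum_yP(x,y)\le ka$. By convexity,

$$\operatorname{Var}Z=\sum_{x,y\in S}\bigl(e^{P(x,y)}-1\bigr)\le\frac{e^a}{a}\sum_{x,y\in S}P(x,y)\le nke^a .$$

By Chebyshev's inequality, every member of $S$ appears in some block with probability at most $ke^a/n$.

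Let $Y$ count the executed light transactions of one account, and let $\gamma\sim\mathrm{Poisson}(\lambda)$ be the number of blocks. If $Y>jk$, the first $jk$ light transactions of the account all appear, and $\gamma>j$. For $j\ge1$, this event has probability at most $\min\{e^a/j,\Pr[\gamma>j]\}$. With $J=\lceil\lambda^2\rceil$,

$$\mathbb EY\le k\sum_{j\ge0}\Pr[Y>jk]\le k\Bigl(1+\sum_{j=1}^{J}\frac{e^a}{j}+\frac{\mathbb E\gamma^2}{J}\Bigr)=O(k\lambda/\ell^7).$$

Summing over the accounts gives $O(k\lambda/\ell^2)$. $\square$

Lemma 3.1 proves part 1, and Lemma 3.2 proves the upper bound in part 2.

For the lower bound, call the sets $[ik,(i+1)k)\subseteq C_m$ **segments**. The **sweep** packages segment $i$ throughout the time interval $[i\ell,(i+1)\ell)$, for $0\le i<\lfloor\lambda/\ell\rfloor$. Each interval contains no block with probability $1/\lambda$. So with probability at least $1-1/\ell$, all these segments execute. This proves part 2.

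### 3.2 Finding the Equilibrium Schedule

Let $F_t(x)$ be the probability that $x$ is unexecuted at time $t$, and let $\mu_t(x)$ be the probability that it is due. Let $U(x)$ be the sum of $1/v(y)$ over $x$ and all earlier transactions $y$ of its account. Write $\ln^+=\max\{0,\ln\}$.

**Lemma 3.3 (Closed form).** *For $k=1$, every mempool, monotone or not, has a unique equilibrium. In it,*

$$F_t(x)=\min\{1,w(t)U(x)\},\tag{1}$$

*and for $t>0$ the level $w(t)$ is the unique solution of*

$$t=\sum_{x\in M}v(x)U(x)\,\ln^+\frac1{w(t)U(x)}.\tag{2}$$

*Proof.* Let $x^-$ be the predecessor of $x$. Terms involving $x^-$ are zero if there is none. We have $u_t(x)=v(x)\mu_t(x)$ and

$$\mu_t(x)=F_t(x)-F_t(x^-),\qquad \tfrac{d}{dt}F_t(x)=-p_t(x)\mu_t(x).\tag{3}$$

Fix an equilibrium. Call $x$ *tight* at $t$ if $u_t(x)=w(t)$.

First, $w$ is non-increasing. At almost every $t$, take a tight transaction $x$ of smallest nonce. Its predecessor is not being selected, so (3) gives $w'(t)=\frac d{dt}u_t(x)\le0$.

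Second, a tight transaction stays tight. While $x$ is not tight it is not selected, so $u_t(x)$ does not decrease. Thus the gap $w(t)-u_t(x)$ cannot increase while it is positive, and so it cannot leave zero.

Consequently, if $x$ is not tight at $t$, it has never been selected, and $F_t(x)=1$. If $x$ is tight, then $\mu_t(x)>0$. Every earlier $y$ in its account then has $F_t(y)<1$ and is tight too. Summing $\mu_t(y)=w(t)/v(y)$ gives $F_t(x)=w(t)U(x)$. Since $F_t(x)\le\min\{1,w(t)U(x)\}$ always holds, (1) follows.

A tight $x$ has $\mu_t(x)=F_t(x)/(v(x)U(x))$. So (3) gives, almost everywhere,

$$p_t(x)=-v(x)U(x)\,\tfrac d{dt}\ln F_t(x).\tag{4}$$

Both sides vanish when $x$ is not tight. Summing over $x$ and integrating yields (2).

The value $w(0)$ is the largest price at nonce 0. As a function of $w$, the right side of (2) vanishes for $w\ge w(0)$. On $(0,w(0)]$ it decreases from infinity to zero with slope at most $-1/w(0)$. Hence (2) determines a Lipschitz function $w(t)$, and (1) and (4) determine the schedule.

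Conversely, define $w$, $F$ and $p$ by (2), (1) and (4). The numbers $p_t(x)$ are nonnegative and sum to 1. We have $F_t(x)-F_t(x^-)\le w(t)/v(x)$, with equality whenever $p_t(x)>0$. So $F$ solves the linear system (3) and is the true law, and only transactions of maximal utility are selected. $\square$

**Corollary 3.1.** *Let $k=1$ and $N\ge2\sqrt\lambda+2$. In the equilibrium on $C_N$, the last transaction is never executed, and $|W-\sqrt\lambda|\le1$.*

*Proof.* For $0<t\le\lambda$, let $z$ solve $t=\sum_{n\ge1}n\ln^+(z/n)$. The function $y\ln(z/y)$ on $(0,z]$ is unimodal, with maximum $z/e$ and integral $z^2/4$. Therefore $|t-z^2/4|\le z/e$, which gives

$$\sqrt t-1/e\le z/2\le\sqrt t+2/e .$$

In particular $z<N$. So $w(t)=1/z$ solves (2), and $F_t(N-1)=1$. By (1), $W(t)=\sum_{n\ge1}(1-n/z)^+$. This is at most $z/2$ by monotonicity of the summand, and at least $(z-1)/2$ by its convexity. $\square$

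**Example 1.** Table 2 shows the first phases on a long chain with $k=1$. In phase $n$, nonces $0,\dots,n-1$ are equally likely to be due, and (4) gives $p_t(j)\propto j+1$. Each phase adds half a transaction in expectation, and each takes longer than the last.

| Phase | Time interval | $(p_t(0),p_t(1),\dots)$ | $\mathbb EX_t$ at its end |
|---|---|---|---|
| 1 | $(0,\,0.69)$ | $(1)$ | $1/2$ |
| 2 | $(0.69,\,1.91)$ | $(1,2)/3$ | $1$ |
| 3 | $(1.91,\,3.64)$ | $(1,2,3)/6$ | $3/2$ |
| 4 | $(3.64,\,5.87)$ | $(1,2,3,4)/10$ | $2$ |

*Table 2. Data for Example 1, with times rounded.*

For $k>1$, a miner could hedge by shifting her block or by combining several short runs of nonces. This never happens in equilibrium on the chain.

**Lemma 3.4 (Alignment).** *Let $N=\lfloor m/k\rfloor\ge2\sqrt\lambda+2$. The unique equilibrium on $C_m$ is the schedule of Corollary 3.1 with transaction $i$ replaced by segment $i$.*

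*Proof.* Let $\Lambda=\{0,k,\dots,(N-1)k\}$. Under the stated schedule, $X_t\in\Lambda$ almost surely. Any block $B$ then earns at most

$$\sum_{c\in\Lambda}\mu_t(c)\,|B\cap[c,c+k)|\le k\max_{c\in\Lambda}\mu_t(c).$$

The selected segments attain this bound, so the schedule is an equilibrium.

Now take any equilibrium. Let $t_0$ be the largest time such that only segments are used at almost all earlier times. On $[0,t_0]$, the schedule is an equilibrium of the $k=1$ game played on segments. By Lemma 3.3 it agrees there with the stated schedule, and $X_{t_0}\in\Lambda$ almost surely.

Suppose $t_0<\lambda$, and put $\eta(t)=\Pr[X_t\notin\Lambda]$. By continuity, $k^2\eta(t)<w(t)$ on some interval $(t_0,t_1)$. Fix $t$ in it. Every $c\in\Lambda$ has $\mu_t(c)\le w(t)/k$, since $[c,c+k)$ is a feasible block.

Split a block into maximal runs $[a,b)$ of consecutive nonces. Its utility is the sum over these runs of

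$$f(a,b)=\sum_{x=a}^{b-1}\Pr[a\le X_t\le x].$$

There are two cases.

- If $a\notin\Lambda$, the run contains at most one point of $\Lambda$, and not in first position. Hence $f(a,b)\le(b-a-1)w(t)/k+k\eta(t)<(b-a)w(t)/k$.
- If $a\in\Lambda$, the summands of $f(a,a+k)\le w(t)$ are non-decreasing. Hence $f(a,b)\le(b-a)w(t)/k$. Equality with $b<a+k$ forces all $k$ summands to equal $w(t)/k$, so $\mu_t(a)>0$ and $\mu_t(b)=0$.

A block of utility $w(t)$ must have equality in every run. If such a block $B$ is not a segment, it therefore has a run with $\mu_t(a)>0=\mu_t(b)$.

Suppose that $\sigma_t(B)>0$ and that the forward equation holds at $t$. State $b$ has no outflow, so $\frac d{dt}\mu_t(b)\ge\sigma_t(B)\mu_t(a)>0$. But a nonnegative function cannot have positive derivative at an interior zero. So only segments are used almost everywhere on $(t_0,t_1)$, contradicting the choice of $t_0$. $\square$

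If $m\ge k\lambda$ and $\lambda\ge9$, then $N\ge\lambda-1\ge2\sqrt\lambda+2$. This proves part 3. Together with part 2, it gives the lower bound on the price of anarchy.

### 3.3 Bounding the Price of Anarchy

Fix a monotone mempool and an equilibrium of welfare $W$. Put

$$K=k(k+1)/2,\qquad n=\lceil2\sqrt{K\lambda}\,\rceil .$$

**Lemma 3.5 (Long prefixes).** *If some account has at least $n$ transactions of price at least $\theta>0$, then $W\ge\theta(\sqrt{K\lambda}-k)$.*

*Proof.* By monotonicity, nonces $0,\dots,n-1$ have price at least $\theta$. For $0\le j\le n-k$, consider the $j+k$ blocks $[a,a+k)\cap[0,n)$ with $1-k\le a\le j$. If $X_t=x\le j$, the blocks with $a=x-k+1,\dots,x$ would execute $1,\dots,k$ transactions respectively. Each block has utility at most $w(t)$, so

$$K\theta\Pr[X_t\le j]\le(j+k)w(t).$$

With $z(t)=K\theta/w(t)$, summing $\Pr[X_t>j]$ over $j$ gives

$$\frac{W(t)}\theta\ge\sum_{i=k}^n\Bigl(1-\frac i{z(t)}\Bigr)^+\ge\frac{\min\{z(t),n\}}2-k .$$

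Put $y(t)=W(t)/\theta+k$. If $z(t)\ge n$ at some time, then $y(\lambda)\ge n/2\ge\sqrt{K\lambda}$. Otherwise $y'=K/z\ge K/(2y)$ almost everywhere, and again $y(\lambda)^2\ge K\lambda$. $\square$

**Lemma 3.6 (Short prefixes).** *Let $d\ge k$ be an integer, and let $S$ be a union of account prefixes, each of length at most $d$. Then*

$$v(S)\le W+\frac{d\,(|S|+k)}{K\lambda}\,W .$$

*Proof.* Choose $t$ with $w(t)\le W/\lambda$. List $S$ account by account, in nonce order. Consider all windows of $k$ consecutive positions, including those truncated by an end of the list. There are fewer than $|S|+k$ of them.

Fix the state at time $t$. Let $y_0,y_1,\dots$ be the unexecuted members of $S$ in one account. Exactly $(k-j)^+$ windows contain both $y_0$ and $y_j$, and each of them would execute $y_j$.

The sequences $(k-j)^+$ and $v(y_j)$, padded with zeros to length $d$, are both non-increasing. Chebyshev's sum inequality gives

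$$\sum_j(k-j)^+v(y_j)\ge\frac Kd\sum_jv(y_j).$$

Sum over accounts and take expectations. The expected unexecuted value in $S$ is at least $v(S)-W$, so $(|S|+k)w(t)\ge\frac Kd(v(S)-W)$. $\square$

*Proof of the upper bound in Theorem 3.1.* Put

$$d=\lceil k\sqrt\lambda/\ell^3\rceil,\qquad\theta_0=\frac{W}{k\sqrt\lambda\,\ell^2}.$$

For large $\lambda$, we have $k\le d\le n$ and $dW/(K\lambda)\le4\theta_0/\ell$. Let $S$ consist of the transactions with price at least $\theta_0$ and nonce below $d$. Since $\theta_0|S|\le v(S)$ and $\theta_0k\le W$, Lemma 3.6 gives

$$v(S)\le W+\frac4\ell\bigl(v(S)+W\bigr).$$

Hence $v(S)\le2W$ for large $\lambda$.

Now take an arbitrary schedule and split its welfare into three parts.

1. *Price below $\theta_0$.* These transactions contribute at most $k\lambda\theta_0=W\sqrt\lambda/\ell^2$.
2. *Price at least $\theta_0$ and nonce below $n$.* By monotonicity, their total value is at most $\lceil n/d\rceil\,v(S)=O(\ell^3)W$.
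3. *Price at least $\theta_0$ and nonce at least $n$.* By Lemma 3.5, each has price at most $W/(\sqrt{K\lambda}-k)$. Each of their accounts contributes at least $d\theta_0$ to $v(S)$, so there are at most $2W/(d\theta_0)\le2\ell^5$ such accounts. By Lemma 3.2, these transactions contribute at most
$$(1+o(1))\frac{k\lambda}{\ell}\cdot\frac W{\sqrt{K\lambda}}=(1+o(1))\sqrt{\frac{2k}{k+1}}\,\frac{\sqrt\lambda}\ell\,W .$$

The first two parts are $o(W\sqrt\lambda/\ell)$. $\square$

**Remark 3.1.** Monotonicity cannot be dropped. Take $k=1$, one account with the single price 1, and another with prices $(\varepsilon,1/\varepsilon)$, where $\varepsilon<e^{-\lambda}$. By Lemma 3.3, the second account is never selected. So $W\le1$, while $\mathrm{OPT}\to\infty$ as $\varepsilon\to0$.

## 4 Discussions

### 4.1 Extensions to Other Reward Rules

The exclusive and equal-split rules give no premium to the first copy. We show that, for $k=1$, miners under either rule move through each account in nonce order and never return. The two rules differ in how long miners stay on each nonce.

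**Theorem 4.1.** *Let $k=1$. Under both rules, every mempool has an equilibrium.*

1. *Under the exclusive rule, there is a monotone mempool on which every equilibrium has $\mathrm{OPT}/W\ge(1-o(1))\sqrt{\lambda/2}\,/\ln\lambda$.*
2. *Under the equal-split rule, every equilibrium on every monotone mempool has $\mathrm{OPT}/W\le6$, for all $\lambda>0$.*

*For every $k>1$, the bound in part 1 holds for some exclusive-rule equilibrium on some monotone mempool.*

The proof is in Appendix A. Informally, a long sweep needs about $\ln\lambda$ copies of each transaction. Equal splitting then pays each copy about $1/\ln\lambda$ of the fee. The exclusive rule pays only about $1/\lambda$ of it, so even very cheap transactions draw miners away.

Thus the rule that is optimal for independent transactions can lose an unbounded factor under nonce order.

### 4.2 Gas Prices

One attraction of LQC's proposal is that it leaves the fee mechanism untouched. We therefore ask whether a trader can restore throughput under the earliest-block rule by pricing her nonces unevenly. For $k=1$, the possible gain is only of order $\sqrt{\ln\lambda}$.

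**Theorem 4.2.** *Let $k=1$ and use the earliest-block rule. Over all single-account mempools, of any length and with any positive prices, the supremum of $\mathbb EX_\lambda$ in equilibrium is*

$$(1+o(1))\sqrt{(\lambda\ln\lambda)/2}.$$

The proof is in Appendix B.

## 5 Conclusion

The efficiency of equilibrium packaging depends on transactions being independent. Under nonce order and the earliest-block rule, the worst loss on monotone mempools is $\Theta(\sqrt\lambda/\ln\lambda)$. For $k=1$, repricing a single account barely helps, while equal splitting makes the loss on monotone mempools constant.

Several questions remain open. For $k>1$, we do not know the leading constant of the price of anarchy, or whether the guarantee for equal splitting and Theorem 4.2 extend. Our model has one round, and a sliding window of unobserved blocks would need a different analysis. Our results also do not cover ledgers that buffer early transactions or reorder transactions across blocks.

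## A Proof of Theorem 4.1

Let $k=1$. Let $\phi(i)$ be the share of each copy when there are $i$ copies, and put $\rho(P)=\mathbb E\,\phi(1+\mathrm{Poisson}(P))$. For the exclusive rule $\rho(P)=e^{-P}$. For equal splitting $\rho(P)=(1-e^{-P})/P$, with $\rho(0)=1$.

Within an account, let $v_j$, $P_j$ and $q_j$ be the price, expected number of copies and execution probability of nonce $j$. Put $q_{-1}=1$.

**Lemma A.1.** *Under either rule an equilibrium exists. In every equilibrium, $w(t)$ is a constant $w>0$, $\sum_xP(x)=\lambda$, and*

$$q_j=q_{j-1}(1-e^{-P_j}),\qquad v_jq_{j-1}\rho(P_j)\le w,\ \text{ with equality if }P_j>0.\tag{5}$$

*Proof.* Let $\tau$ be the execution time of nonce $j-1$. Set $\tau=0$ if $j=0$, and $\tau=\infty$ if that nonce never executes. Since $k=1$, the copies of $j$ form a Poisson process independent of $\tau$. Let $N_j$ be their number.

With an extra copy at time $t$, nonce $j$ executes if $\tau\le t$ or another copy follows $\tau$, and otherwise it does not. Hence

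$$u_t(j)=\text{const}+v_j\,\mathbb E\bigl[\psi(\tau)\mathbf 1[\tau\le t]\bigr],$$

where

$$\psi(s)=\mathbb E\bigl[\phi(1+N_j)\,\mathbf 1[\text{no copy of }j\text{ follows }s]\bigr]\in[e^{-\lambda},1].$$

So $u_t(0)$ is a positive constant. For $j\ge1$, the utility $u_t(j)$ is Lipschitz and non-decreasing, with derivative $v_j\psi(t)p_t(j-1)\mu_t(j-1)$. Also $u_\lambda(j)=v_jq_{j-1}\rho(P_j)$.

In equilibrium, at almost every time, the utility of a tight transaction of smallest nonce has derivative zero. So $w(t)$ is a positive constant, and blocks are nonempty.

Suppose $P_j>0$, and let $t_j$ be the first time at which $j$ is tight. Then $u_t(j)=w$ on $[t_j,\lambda]$, which forces $\Pr[t_j<\tau\le\lambda]=0$. Almost surely no copy of $j$ precedes $t_j$. So $j$ executes exactly when $\tau<\infty$ and $N_j\ge1$. This proves (5) when $P_j>0$. When $P_j=0$, it follows from $q_j=0$ and $u_\lambda(j)\le w$.

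For existence, fix $w>0$. The function $\rho$ decreases strictly and continuously from 1 to 0. So (5) defines the $P_j$ recursively, as continuous functions of $w$. Their sum over $M$ is zero for large $w$ and tends to infinity as $w\to0$. Choose $w$ so that the sum is $\lambda$.

Give each transaction a time slot of length $P_j$, respecting nonce order. During its slot, its utility has reached its final value $w$, and no utility ever exceeds $w$. This schedule is an equilibrium. $\square$

*Proof of part 1.* Take the chain $C_{\lceil\lambda\rceil}$, together with $\lceil\lambda^2\rceil$ single-transaction accounts of price $\theta=1/\sqrt{2\lambda}$. In any equilibrium, one of the latter has $P\le1/\lambda$, so $w\ge\theta e^{-1/\lambda}$.

On the chain, (5) gives $q_{j-1}-q_j=w$ whenever $q_j>0$. Therefore

$$W\le\sum_{i\ge1}(1-iw)^++\lambda\theta\le\frac1{2w}+\lambda\theta\le(1+o(1))\sqrt{2\lambda}.$$

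The sweep gives $\mathrm{OPT}\ge(1-o(1))\lambda/\ell$, as required.

For $k>1$, replace every transaction by a segment of $k$ consecutive transactions of the same price, and play a $k=1$ equilibrium on segments. A deviating block is paid for a transaction only if its segment is due and no other block carries that segment. So each transaction earns at most $w$, while a selected segment earns $kw$. The schedule is thus an equilibrium. Its welfare and that of the sweep are both multiplied by $k$. $\square$

*Proof of part 2.* Scale prices so that $w=1$. Since $\rho(P)\ge1/(1+P)$, (5) gives

$$v_jq_j=P_j,\qquad v_jq_{j-1}\le1+P_j .\tag{6}$$

In particular $W=\lambda$. Let $P_j^*$ be the expected numbers of copies under another schedule. Fix an account and put $G=\sum_jP_j$. It suffices to show that the other schedule obtains welfare at most $4G+2\sum_jP_j^*$ from this account, since these bounds sum to at most $6\lambda$.

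Let $n$ be the first nonce with $q_n<1/2$. By (6), the transactions before $n$ have total value at most $2G$. If there is no such nonce, this covers the whole account and we are done.

Otherwise put $b=\max\{0,v_n/2-1\}$. For $j\le n$, monotonicity and (6) give $P_j\ge b$. Hence $G\ge(n+1)b$, and (5) gives $1/2<1-q_n\le(n+1)e^{-b}$. It follows that

$$G\ge be^b/2\ge e^b-1-b,\tag{7}$$

where the last step compares power series term by term.

For $j\ge n$, the other schedule executes $j$ with probability at most $q_j^*=\prod_{i=n}^j(1-e^{-P_i^*})$. Put $q^*_{n-1}=1$. The inequality $e^{b-P}\ge1+b-P$ can be written as

$$(1+b)(1-e^{-P})\le P+(e^b-1-b)e^{-P}.$$

Set $P=P_j^*$, multiply by $q_{j-1}^*\le1$, and sum over $j\ge n$. The terms $q_{j-1}^*e^{-P_j^*}=q_{j-1}^*-q_j^*$ sum to at most 1. Since $v_j\le2(1+b)$ for $j\ge n$, (7) yields

$$\sum_{j\ge n}v_jq_j^*\le2\sum_jP_j^*+2G .$$

Adding $2G$ for the earlier transactions completes the proof. $\square$

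## B Proof of Theorem 4.2

Fix a time $t$, and consider the nonces $j$ with $H_j=\ln\frac1{w(t)U(j)}>0$. They form a prefix of the account, on which $H_j$ strictly decreases. Put $c_j=v(j)U(j)H_j$. By Lemma 3.3,

$$\sum_jc_j=t,\qquad\mathbb EX_t=\sum_j(1-e^{-H_j}).$$

Let $r_j=\ln(H_{j-1}/H_j)$, with $H_{-1}=r_0=\infty$. We have $v(j)U(j)=1/(1-e^{-g})$ for $g=H_{j-1}-H_j$. The bounds $\max\{1,1/g\}\le1/(1-e^{-g})\le1+1/g$ give

$$\max\Bigl\{H_j,\frac1{e^{r_j}-1}\Bigr\}\le c_j\le H_j+\frac1{e^{r_j}-1}.\tag{8}$$

*Upper bound.* Take $t=\lambda$ and $h(y)=\min\{1,y\}$, so that $\mathbb EX_\lambda\le\sum_jh(H_j)$. By (8), at most $\sqrt\lambda$ indices have $H_j>\sqrt\lambda$. Discard all $j$ with $H_{j-1}>\sqrt\lambda$. These contribute at most $\sqrt\lambda+1$.

For the remaining indices, the intervals $(H_j,H_{j-1})$ are disjoint subsets of $(0,\sqrt\lambda\,]$. So for $s\in\{1,2\}$,

$$\sum_jh(H_j)^s\,r_j\le\int_0^{\sqrt\lambda}h(y)^s\,\frac{dy}y\le1+\frac\ell2 .$$

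By the case $s=1$, the indices with $r_j>1/\ell$ contribute at most $\ell(1+\ell/2)$. For the others, (8) gives $1/c_j\le e^{r_j}-1\le e^{1/\ell}r_j$. Cauchy–Schwarz and the case $s=2$ bound their contribution by

$$\Bigl(\sum_jc_j\Bigr)^{1/2}\Bigl(\sum_j\frac{h(H_j)^2}{c_j}\Bigr)^{1/2}\le\sqrt{\lambda\,e^{1/\ell}\,(1+\ell/2)}.$$

The total is $(1+o(1))\sqrt{\lambda\ell/2}$.

*Lower bound.* Put $A=\sqrt{2\lambda/\ell}$ and $n=\lfloor A\ln A\rfloor$. Take an account of $n$ transactions whose prices satisfy

$$U(j)=\exp(-Ae^{-j/A}),\qquad 0\le j<n.$$

This sequence is increasing, so the prices are positive.

At the level $w=1$ we have $H_j=Ae^{-j/A}$, and $r_j=1/A$ for $j\ge1$. By (2) and (8), this level is reached at time

$$\sum_jc_j\le A(A+1)+nA\le A^2(\ln A+2)\le\lambda$$

for large $\lambda$. Since $X_t$ is non-decreasing,

$$\mathbb EX_\lambda\ge n-\sum_{j<n}\frac1{H_j}\ge n-e^{n/A}\ge n-A=(1-o(1))\sqrt{\lambda\ell/2}.\qquad\square$$
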